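# On Branching of Lower Semicontinuous Solution Maps in Linear Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phung proved that the solution map of a classical linear complementarity problem is Lipschitz on its domain whenever it is lower semicontinuous there. In that case two solutions never merge at an interior point of the domain. We show that, over the Lorentz cone in $\mathbb R^n$ with $n\ge3$, there is a solution map which is lower semicontinuous on its whole domain and has such a merging point if and only if $n$ is even. Our examples are locally Hölder of order $1/2$ in the interior of the domain. This is best possible: over any symmetric cone, an order greater than $1/2$ excludes merging. Over the semidefinite cone of order $2k$, continuity near a point allows $\binom{k}{\lfloor k/2\rfloor}$ solutions to merge there.

## 1. Introduction

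Let $K$ be a symmetric cone in an $n$-dimensional Euclidean space $V$, that is, the cone of squares of a Euclidean Jordan algebra [5]. Given a linear map $M:V\to V$ and $q\in V$, we denote by $S_M(q)$ the set of solutions of
$$x\in K,\qquad w:=Mx+q\in K,\qquad \langle x,w\rangle=0. \tag{1.1}$$
Put $D=\mathrm{Dom}\,S_M$ and $\Omega=\operatorname{int}D$. The map $S_M$ is *lower semicontinuous* (l.s.c.) at $\bar q\in D$ if $\operatorname{dist}(\bar x,S_M(q))\to0$ for every $\bar x\in S_M(\bar q)$ as $q\to\bar q$ in $D$.

For $\bar q\in\Omega$ and $\bar x\in S_M(\bar q)$, the *multiplicity* of $(\bar q,\bar x)$ is the supremum of the integers $m$ such that, for every $\epsilon>0$, some $q\in B(\bar q,\epsilon)$ has $m$ distinct solutions in $B(\bar x,\epsilon)$. A pair of multiplicity at least two is a *branch point*.

For $K=\mathbb R^n_+$ and arbitrary $M$, Phung [11] proved that lower semicontinuity on $D$ implies finiteness of the solution sets and Lipschitz continuity on $D$. There are then no branch points. Indeed, over a polyhedral set, lower semicontinuity on a neighbourhood already gives a single-valued Lipschitz localization, by a theorem of Dontchev and Rockafellar [4].

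The Lipschitz conclusion is known to fail over the semidefinite cone, for certain Lyapunov transformations [1, 7]. Those solution maps are single-valued. Lee and Pham [8] showed that lower semicontinuity does not give local uniqueness in nonlinear problems. The closest work is that of Ma and Sun [9]. They proved that the Aubin property implies strong regularity over $C^2$-cone reducible sets, which include the Lorentz and semidefinite cones. They also constructed a convex set outside this class with a locally two-valued solution map having the Aubin property. Here we ask whether a continuity assumption weaker than the Aubin property can exclude branching in the linear problem (1.1).

In Sec. 2 we construct, over each Lorentz cone of even dimension $n\ge4$, a solution map which is l.s.c. on all of $D$ and has branch points. In Sec. 3 we prove that this is impossible in odd dimension. In Sec. 4 we show that a Hölder estimate of order greater than $1/2$ excludes branching over every symmetric cone; the examples show that this threshold is exact. In Sec. 5 we obtain exponentially large multiplicities over semidefinite cones, with continuity near the point considered.

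Write $z=z^+-z^-$ for the Moreau decomposition of $z\in V$, and set
$$f(z)=z^--Mz^+. \tag{1.2}$$
This map is Lipschitz, semialgebraic and positively homogeneous. The map $z\mapsto(f(z),z^+)$ is a bijection of $V$ onto the graph of $S_M$, with inverse $(q,x)\mapsto x-Mx-q$. Hence $D=f(V)$, and $S_M$ is l.s.c. on $D$ exactly when $f:V\to D$ is open. Branch points correspond to the points of $f^{-1}(\Omega)$ at which $f$ is not locally injective.

We use two groups of known facts.

**(A)** (See [2].) The finite fibres of $f$ have at most $\beta$ points for some constant $\beta$, and the set of $q$ with infinite fibre has empty interior. Semialgebraic maps do not increase dimension, and they preserve it if their fibres are finite. A nonempty semialgebraic set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$. By general position, a closed semialgebraic set of codimension at least two does not disconnect a connected open set. If its codimension is at least three, its complement in an open ball is simply connected.

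**(B)** (Černavskii and Väisälä; see [13] and [12, Ch. I, Sec. 4].) Let $g$ be a continuous, open and proper map with finite fibres between connected open subsets of $\mathbb R^n$, $n\ge2$. Then its degree $d$ is nonzero, every fibre has at most $|d|$ points, and the fibres over a dense open set have exactly $|d|$ points.

## 2. Lower Semicontinuity of $S_M$ Does Not Exclude Branching

In this section and the next, $K$ is the Lorentz cone
$$\mathcal L^n=\{x\in\mathbb R^n: x_1\ge\|(x_2,\dots,x_n)\|\},$$
and $J=\operatorname{diag}(1,-1,\dots,-1)$. Every nonzero point of $\partial K$ spans an extreme ray. Two nonzero vectors $x,w\in K$ are orthogonal exactly when $x\in\partial K$ and $w=\lambda Jx$ for some $\lambda>0$.

Let $n\ge4$ and write $n=2k+2+e$, with $k\ge1$ and $e\in\{0,1\}$. Identify $\mathbb R^n$ with $\mathbb R\times\mathbb R^e\times\mathbb C^k\times\mathbb R$, and define
$$R(\xi,\eta,u,s)=(\xi,-\eta,iu,s),\qquad M=-R. \tag{2.1}$$
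The coordinate $\eta$ is absent when $n$ is even. For $n=4$,
$$M=\begin{pmatrix}-1&0&0&0\\0&0&1&0\\0&-1&0&0\\0&0&0&-1\end{pmatrix}.$$

**Theorem 2.1.** *Let $K=\mathcal L^n$, $n\ge4$, and let $M$ be given by* (2.1). *Then $D=K$, and the following hold.*

(a) *On $\Omega$, the map $S_M$ is locally Hölder of order $1/2$ in the Hausdorff distance.*

(b) *A point $q=(q_1,q_2,q_3,q_4)\in\Omega$, written in the blocks of* (2.1), *has three solutions if*
$$q_4=0,\qquad q_1^2-|q_2|^2=2\|q_3\|^2, \tag{2.2}$$
*and four otherwise. Over every $q\in\Omega$ satisfying* (2.2) *there is a branch point.*

(c) *If $n$ is even, $S_M$ is l.s.c. on all of $D$.*

*Proof.* Problem (1.1) reads $q=w+Rx$. Since $RK=K$, we have $D\subset K$. Conversely, $0$ and $R^{-1}q$ are solutions for every $q\in K$.

Let $q\in\operatorname{int}K$, and put
$$a=q_1^2-|q_2|^2,\qquad b=\|q_3\|^2,\qquad c=q_4,\qquad \gamma=a-b-c^2>0.$$
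Any further solution $x=(\xi,\eta,u,s)$ lies on $\partial K$ and has $w=\lambda Jx$ with $\lambda>0$. The equation $q=\lambda Jx+Rx$ means
$$\xi=\frac{q_1}{1+\lambda},\qquad \eta=-\frac{q_2}{1+\lambda},\qquad u=\frac{q_3}{i-\lambda},\qquad (1-\lambda)s=c. \tag{2.3}$$
As $\xi>0$, the condition $x\in\partial K$ becomes
$$s^2=\frac a{(1+\lambda)^2}-\frac b{1+\lambda^2}.$$
The substitution $m=(1-\lambda)/\sqrt\lambda$, $\sigma=s\sqrt\lambda$ is a diffeomorphism of $(0,\infty)\times\mathbb R$ onto $\mathbb R^2$. It turns the two equations for $(\lambda,s)$ into
$$m\sigma=c,\qquad \sigma^2=\frac a{m^2+4}-\frac b{m^2+2}. \tag{2.4}$$
The second equation is
$$\sigma^2(m^4+6m^2+8)=(a-b)m^2+2a-4b.$$
Given the first, this is equivalent to $8\sigma^2-\gamma m^2=2a-4b-6c^2$. Therefore (2.4) is equivalent to the single complex equation
$$\zeta^2=\Delta(q), \tag{2.5}$$
where
$$\zeta=\sqrt8\,\sigma+i\sqrt\gamma\,m,\qquad \Delta(q)=2a-4b-6c^2+2i\sqrt{8\gamma}\,c.$$

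From any $(q,\zeta)\in\operatorname{int}K\times\mathbb C$ we recover $(\lambda,s)$, and then $\xi,\eta,u$ by (2.3). The resulting vector $x(q,\zeta)$ is smooth in $(q,\zeta)$. It is injective in $\zeta$, because $\xi$ determines $\lambda$. We have shown that
$$S_M(q)=\{0,R^{-1}q\}\cup\{x(q,\zeta):\zeta^2=\Delta(q)\}, \tag{2.6}$$
and this union is disjoint.

Assertion (a) follows from the inequality
$$\min\{|\zeta-\zeta'|,|\zeta+\zeta'|\}\le|\zeta^2-\zeta'^2|^{1/2}.$$
The equation $\Delta(q)=0$ is (2.2). It defines a nonempty, nowhere dense subset of $\Omega$, on approaching which the two solutions $x(q,\pm\zeta)$ merge. This proves (b).

Finally, let $n$ be even and $q\in\partial K\setminus\{0\}$. If $q=w+Rx$ with $x,w\in K$, then $w=\alpha q$ and $Rx=(1-\alpha)q$ for some $\alpha\in[0,1]$. Thus
$$\langle x,w\rangle=\alpha(1-\alpha)\langle R^{-1}q,q\rangle=\alpha(1-\alpha)(q_1^2+q_4^2).$$
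It follows that $S_M(q)=\{0,R^{-1}q\}$, and this also holds at $q=0$. Both solutions extend to continuous selections of $S_M$ on $K$, so $S_M$ is l.s.c. at every boundary point. Together with (a), this proves (c). ∎

No continuous selection of $S_M$, defined on a neighbourhood, can pass through a branch point. Such a selection would give a continuous right inverse of $f$. Its image would be open by invariance of domain, and $f$ would be injective on that image.

## 3. Branching over the Lorentz Cone under Global Lower Semicontinuity Requires Even Dimension

The main result of this section shows that both the parity assumption in Theorem 2.1(c) and the relation $-MK=K$ are forced. We begin with a lemma, whose first assertion is the counterpart of the finiteness result in [11].

**Lemma 3.1.** *If $S_M$ is l.s.c. on $D$, then all solution sets are finite, $f$ is proper, $D=\overline\Omega$, and $\Omega$ is connected.*

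*Proof.* Put $D_0=D\cap\overline\Omega$ and $D_1=D\setminus D_0$. Note that $K\subset D_0$. If a point of $D_0$ had more than $\beta$ solutions, then by lower semicontinuity so would every point of some nonempty open subset of $\Omega$. This contradicts (A), so the fibres over $D_0$ are finite.

The set $D_1$ has empty interior, whence $\dim(\overline{D_1}\setminus D_1)\le n-2$. The set $G=f^{-1}(D_1)$ is open, and $f$ maps $\partial G$ into $D_0\cap\overline{D_1}$. Therefore $\dim\partial G\le n-2$, and $V\setminus\partial G$ is connected. Since $G$ misses the open set $-\operatorname{int}K$, it must be empty. Thus $D=D_0$.

The fibre $f^{-1}(0)$ is a finite cone, so it equals $\{0\}$. By homogeneity $f$ is proper. Hence $D$ is closed and $D=\overline\Omega$.

Suppose that $\Omega_1$ is a component of $\Omega$ and that $\Omega_2=\Omega\setminus\Omega_1$ is nonempty. The set $E=\overline{\Omega_1}\cap\overline{\Omega_2}$ does not meet $\Omega$. If $\dim E=n-1$, a compatible triangulation of a large ball has an open $(n-1)$-simplex in $E$ lying between an $n$-simplex of $\Omega_1$ and one of $\Omega_2$. Its points would be interior to $D$, which is impossible. So $\dim f^{-1}(E)\le n-2$. But $V\setminus f^{-1}(E)$ is then a connected set partitioned by the two nonempty, relatively closed sets $f^{-1}(\overline{\Omega_j}\setminus E)$. This contradiction proves that $\Omega$ is connected. ∎

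**Theorem 3.1.** *Let $K=\mathcal L^n$, $n\ge3$, and let $M$ be any matrix for which $S_M$ is l.s.c. on $D$. Then exactly one of the following holds.*

(a) *On $\Omega$, the map $S_M$ consists of one continuous function, or of two continuous functions with everywhere distinct values.*

(b) *The dimension $n$ is even, $-MK=K$, there are four solutions on a dense open subset of $\Omega$, and $S_M$ has a branch point.*

*Consequently, for $n\ge3$, a solution map over $\mathcal L^n$ which is l.s.c. on its domain and has a branch point exists if and only if $n$ is even.*

*Proof.* Put $R=-M$. Since $f=R$ on $K$ and the fibres are finite, $R$ is invertible.

Let $U_1,\dots,U_p$ be the components of $f^{-1}(\Omega)$. By Lemma 3.1, fact (B) applies to each map $f:U_j\to\Omega$. Denote its degree by $d_j\ne0$. On a dense open subset of $\Omega$ there are exactly
$$\nu=\sum_j|d_j|$$
solutions. If $D\ne V$, the proper map $f:V\to V$ has degree zero, so
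$$\sum_jd_j=0. \tag{3.1}$$
If $\nu=1$, or if $\nu\le2$ and $D\ne V$, it follows that all $|d_j|=1$. Each map $U_j\to\Omega$ is then a homeomorphism, and (a) holds. We first show that one of these situations occurs unless $RK=K$.

*Case 1: $\langle x,Mx\rangle\ge0$ for all $x\in\partial K$.* A nonzero solution for $q\in\operatorname{int}K$ satisfies $\langle x,Mx\rangle=-\langle x,q\rangle<0$. Thus $x\in\operatorname{int}K$, $w=0$ and $x=R^{-1}q$. Hence $\nu\le2$. If $\nu=2$, then $R^{-1}q\in K$ for a dense set of $q\in K$, and so $K\subset RK$. In this event $D\subset K+RK=RK\ne V$. Therefore (a) holds.

*Case 2: the set $\Gamma=\{q\in\partial K:\langle Jq,MJq\rangle<0\}$ is nonempty.* Fix $q\in\Gamma$. The complementary pairs $(x,w)$ near $(0,q)$ are of two kinds: $(0,w)$ with $w\in K$, and $(tJw,w)$ with $w\in\partial K$, $t>0$. They solve the problems with data $w$ and $w-tMJw$, respectively.

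The vector $Jq$ is an inner normal to $K$ at $q$, and $\langle Jq,-MJq\rangle>0$. Hence
$$\partial K\times\mathbb R\ni(w,t)\mapsto w-tMJw$$
is a local diffeomorphism at $(q,0)$ that sends the side $t\ge0$ into $K$. So each $q'$ near $q$ has at most two solutions near $0$, and none if $q'\notin K$. By lower semicontinuity, $D$ coincides with $K$ near $q$. In particular, $q\notin\Omega$ and $D\ne V$.

Suppose that $x\in S_M(q)$, with $x$ and $w=Mx+q$ both nonzero. For small $\epsilon>0$ we have $x\in S_M(q\pm\epsilon w)$, and therefore $q\pm\epsilon w\in K$. As $q$ spans an extreme ray, $w$ is a positive multiple of $q$. Then $x$ is a positive multiple of $Jq$, and $\langle x,Mx\rangle=\langle x,w-q\rangle=0$. This contradicts $q\in\Gamma$. Thus
$$S_M(q)\subset\{0,R^{-1}q\}.$$
Also $R^{-1}q\notin\operatorname{int}K$, since $RK\subset D$ and $q\notin\Omega$.

If $R^{-1}q\notin K$ for some $q\in\Gamma$, then $S_M(q)=\{0\}$. By properness, all solutions for nearby data are near $0$. Hence $\nu\le2$, and (a) holds.

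Otherwise $R^{-1}\Gamma\subset\partial K$. The quadratic form $\langle R^{-1}q,JR^{-1}q\rangle$ then vanishes on a nonempty open piece of the irreducible quadric $\langle q,Jq\rangle=0$. It is therefore a multiple of $\langle q,Jq\rangle$, and the factor is positive by comparison of signatures. Both steps use $n\ge3$. So $R^{-1}K=\pm K$, and the sign is positive because $R^{-1}\Gamma\subset K$.

It remains to prove (b) when $RK=K$. In this case $D=K$. If $\langle x,Rx\rangle=0$ for some nonzero $x\in K$, then $S_M(Rx)$ contains the segment $[0,x]$, contrary to Lemma 3.1. Thus $Rx$ is never a multiple of $Jx$ for $x\in\partial K\setminus\{0\}$.

The extreme rays of $K$ form a sphere $S^{n-2}$, on which $J$ is the antipodal map. The map induced by $R$ sends no point to its antipode, so it is homotopic to the identity. It follows that $\det R>0$.

The open set $U=V\setminus(K\cup-K)$ is connected because $n\ge3$. For $z\in U$, the vector $f(z)=\lambda Jz^++Rz^+$, with $\lambda>0$, is a sum of two nonparallel elements of $K$. It therefore lies in $\operatorname{int}K$. On the other hand, $f(\pm\partial K)\subset\partial K$. So the components of $f^{-1}(\Omega)$ are $\operatorname{int}K$, $-\operatorname{int}K$ and $U$.

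On the first two components $f$ equals $R$ and $-I$, with degrees $1$ and $(-1)^n$. By (3.1), its degree on $U$ is
$$d=-1-(-1)^n.$$
Since $d\ne0$, the dimension $n$ is even, $d=-2$ and $\nu=4$. If there were no branch point, $f:U\to\operatorname{int}K$ would be a connected two-sheeted covering of a convex set, which is impossible. This proves (b).

The last assertion follows from this dichotomy and Theorem 2.1. ∎

## 4. Hölder Continuity of Order Greater than $1/2$ Excludes Branching

We return to an arbitrary symmetric cone. The next theorem shows that no example of branching has a better exponent than the one in Theorem 2.1.

**Theorem 4.1.** *Let $K$ be a symmetric cone, $M$ a linear map and $\bar x\in S_M(\bar q)$. Suppose that there are $\theta\in(1/2,1]$, $L>0$ and neighbourhoods $P$ of $\bar q$ and $X$ of $\bar x$ in $V$ such that*
$$\operatorname{dist}(x,S_M(q'))\le L\|q-q'\|^\theta\qquad\forall q,q'\in P,\ \forall x\in S_M(q)\cap X. \tag{4.1}$$
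*Then, near $(\bar q,\bar x)$, the graph of $S_M$ is the graph of a continuous function on a neighbourhood of $\bar q$. With $\theta=1/2$ this conclusion fails over every $\mathcal L^n$, $n\ge4$.*

For $\theta=1$, condition (4.1) is the Aubin property studied in [9]. That paper also allows nonlinear data and obtains a Lipschitz localization. For $\theta<1$ we do not assert Lipschitz continuity.

Put $\bar z=\bar x-M\bar x-\bar q$. By (4.1) and the parametrization of the graph in Sec. 1, there are an open ball $Z$ about $\bar z$ and constants $\kappa,\rho_0>0$ such that
$$f(B(z,\rho))\supset B(f(z),\kappa\rho^{1/\theta})\qquad\forall z\in Z,\ 0<\rho\le\rho_0. \tag{4.2}$$
In particular, $f$ is open on $Z$.

Decompose $V$ into simple ideals. Let $Y$ be the set of $z$ for which some component has zero as a multiple eigenvalue. In a simple algebra of rank $r\ge2$ with Peirce constant $d\ge1$, the elements of rank at most $r-2$ have codimension $2+d$ (see [5, Ch. IV]). Thus $Y$ is a closed semialgebraic set of codimension at least three. The proof consists of two lemmas.

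**Lemma 4.1.** *The map $f$ is a local homeomorphism at each $z_0\in Z\setminus Y$.*

*Proof.* The zero eigenvalues of $z_0$ belong to different ideals and are simple there. They extend to analytic functions $t_1,\dots,t_l$ near $z_0$, with linearly independent differentials $\ell_1,\dots,\ell_l$ at $z_0$. Their spectral idempotents are also analytic, as is the contribution of the remaining eigenvalues to $z^+$. Hence, near $z_0$,
$$f(z)=h(z)+\sum_{j=1}^l\max\{t_j(z),0\}\,h_j(z)$$
with analytic maps $h,h_j$. Put $T=h'(z_0)$ and $b_j=h_j(z_0)$. Then
$$f(z_0+u)=f(z_0)+\Phi(u)+O(\|u\|^2), \tag{4.3}$$
where
$$\Phi(u)=Tu+\sum_j\max\{\ell_j(u),0\}\,b_j.$$

We claim that $\psi\circ\Phi$ has no local maximum for any linear functional $\psi\ne0$. Suppose that $u_0$ maximizes it on $B(u_0,\epsilon)$. By homogeneity and (4.3), as $\rho\downarrow0$,
$$\psi(f(z))\le\psi(f(z_0+\rho u_0))+O(\rho^2)\qquad\text{on }B(z_0+\rho u_0,\epsilon\rho).$$
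Together with (4.2), this gives $\rho^{1/\theta}=O(\rho^2)$, contrary to $\theta>1/2$. The claim follows.

For $\tau\in[0,1]^l$, define
$$T_\tau u=Tu+\sum_j\tau_j\ell_j(u)b_j.$$
The maps with $\tau\in\{0,1\}^l$ are the linear pieces of $\Phi$ on the $2^l$ chambers cut out by the $\ell_j$. Each is invertible, since otherwise a functional annihilating its range would contradict the claim.

The determinants on adjacent chambers have the same sign. Otherwise both chambers would be mapped to the same side of the hyperplane spanned by the image of their common wall. This would contradict the claim at a relative interior point of the wall.

As $\det T_\tau$ is affine in each $\tau_j$, it has one strict sign on the entire cube. The Clarke generalized Jacobian of $f$ at $z_0$ is contained in $\{T_\tau:\tau\in[0,1]^l\}$, so all its elements are invertible. Clarke's inverse function theorem [3] gives the result. ∎

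The set $Y$ is handled by a standard covering argument.

**Lemma 4.2.** *The map $f$ is injective near $\bar z$.*

*Proof.* The fibres of $f|_Z$ are finite. Otherwise openness would give an open set of values with more than $\beta$ preimages, contrary to (A).

Choose an open ball $B_0$ about $\bar z$ whose closure lies in $Z$ and contains no other preimage of $\bar q$. Choose an open ball $B_1$ about $\bar q$ that misses $f(\partial B_0)$. Let $U$ be the component of $B_0\cap f^{-1}(B_1)$ containing $\bar z$. Then $f:U\to B_1$ is proper.

The compact set $E=f(Y\cap\overline{B_0})$ has codimension at least three, and so does its preimage in $U$. Thus $B_1\setminus E$ is simply connected, and $U\setminus f^{-1}(E)$ is connected. By Lemma 4.1,
$$f:U\setminus f^{-1}(E)\to B_1\setminus E$$
is a proper local homeomorphism. It is therefore a covering, and hence a bijection.

If two distinct points of $U$ had the same image, openness would give two distinct points of $U$ with the same image outside $E$. So $f$ is injective on $U$. ∎

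*Proof of Theorem 4.1.* By (4.2) and Lemma 4.2, $f$ is a local homeomorphism at $\bar z$. The required function is $q\mapsto(f^{-1}(q))^+$, with $f^{-1}$ the local inverse. The last assertion follows from Theorem 2.1(a),(b). ∎

## 5. Branch Points of Exponential Multiplicity

Now let $K$ be the cone of real positive semidefinite matrices of order $r$. We use the maps
$$M(X)=-AXA^T, \tag{5.1}$$
with $A$ invertible. As in Sec. 2, $-M$ is an automorphism of the cone. The following lemma is an analogue of the classical correspondence between solutions of quadratic matrix equations and invariant subspaces; see [6], where the stability of invariant subspaces is also studied.

**Lemma 5.1.** *Let $M$ be given by* (5.1) *and let $Q$ be positive definite. Then $X\mapsto\operatorname{range}X$ is a bijection from $S_M(Q)$ onto the set of invariant subspaces of $Q^{-1}A$. If the columns of $B$ form a basis of such a subspace, the corresponding solution is*
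$$X=A^{-1}QB(B^TQB)^{-1}B^TQA^{-T}, \tag{5.2}$$
*with $X=0$ for the zero subspace.*

*Proof.* Let $X\in S_M(Q)$, and let the columns of $B$ be a basis of $U=\operatorname{range}X$. Complementarity gives $(Q-AXA^T)B=0$. Hence $QU\subset AU$, and equality holds by dimension. The symmetric matrix $AXA^T$ has range $QU$, so it equals $QBGB^TQ$ for some matrix $G$. The equation $AXA^TB=QB$ gives $G=(B^TQB)^{-1}$, which is (5.2).

Conversely, let $AU=QU$ and define $X$ by (5.2). Then $X$ is positive semidefinite with range $U$. The matrix $Q^{-1/2}AXA^TQ^{-1/2}$ is an orthogonal projector, so $W=Q-AXA^T$ is positive semidefinite. Finally $WB=0$, and so $WX=0$. ∎

**Theorem 5.1.** *Let $r\ge4$ and $k=\lfloor r/2\rfloor$. There is a map of the form* (5.1) *with the following properties.*

(a) *On a neighbourhood of $I$, the map $S_M$ has finite values and is Hölder of order $1/k$ in the Hausdorff distance. In particular, it is l.s.c. there.*

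(b) *For each $j=1,\dots,k-1$, it has a branch point over $I$ of multiplicity $\binom kj$.*

(c) *It is not Hölder of any order greater than $1/k$ on any neighbourhood of $I$.*

*Proof.* Identify $\mathbb R^r$ with $\mathbb C^k\times\mathbb R^e$, where $e\in\{0,1\}$. Let $A$ act as $iI+N$ on $\mathbb C^k$, where $N$ is the upper shift, and as the identity on $\mathbb R^e$. Its real minimal polynomial is $(t^2+1)^k(t-1)^e$. Thus $A$ has a cyclic vector $v$, which remains cyclic for $C_Q=Q^{-1}A$ when $Q$ is near $I$.

The invariant subspaces of $C_Q$ correspond bijectively to the monic real divisors $h$ of its characteristic polynomial $\chi_Q$. The subspace for $h$ has the basis
$$C_Q^{\,m}h(C_Q)v,\qquad 0\le m<r-\deg h.$$
These vectors are independent for every monic $h$ of degree at most $r$. For each degree, formula (5.2) therefore defines a smooth function $X(Q,h)$ of $Q$ and the coefficients of $h$. By Lemma 5.1,
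$$S_M(Q)=\{X(Q,h):h\text{ is a monic real divisor of }\chi_Q\}. \tag{5.3}$$

For $Q$ near $I$ there is a factorization into coprime factors,
$$\chi_Q=\pi_Q\,\overline{\pi_Q}\,(t-\rho_Q)^e,$$
which is smooth in $Q$. Here $\pi_Q$ is monic with $k$ roots near $i$, the bar conjugates coefficients, and $\rho_Q$ is real and near $1$. The monic real divisors are $g\bar g\,(t-\rho_Q)^{e'}$, where $g$ is a monic divisor of $\pi_Q$ and $0\le e'\le e$.

By Ostrowski's theorem [10, Appendix A], the roots of two monic polynomials $\pi,\pi'$ of degree $k$ with bounded coefficients can be matched within distance $O(\|\pi-\pi'\|^{1/k})$. Applying this to $\pi_Q$ and $\pi_{Q'}$ in (5.3) proves (a).

Since $\pi_I=(t-i)^k$, there is exactly one solution $\bar X_j$ of rank $2j$ at $Q=I$. For $Q$ near $I$ there are at most $\binom kj$ solutions of rank $2j$, with equality when $\pi_Q$ has simple roots. By (5.3), these are exactly the solutions that approach $\bar X_j$ as $Q\to I$. To prove (b), it remains to find $Q\to I$ for which the roots are simple.

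Let $Q_\epsilon$ act as $I+\epsilon(e_1e_k^T+e_ke_1^T)$ on $\mathbb C^k$ and as the identity on $\mathbb R^e$. With $\sigma=i-t$, expansion of the complex determinant on $\mathbb C^k$ gives
$$\det(iI+N-tQ_\epsilon)=\sigma^k+(-1)^kt\epsilon-t^2\epsilon^2\sigma^{k-2}.$$
Substitute $\epsilon=\delta^k$ and $\sigma=\delta\omega$, and divide by $\delta^k$. As $\delta\downarrow0$, the resulting polynomial of degree $k$ tends to $\omega^k+(-1)^ki$, whose roots are simple and nonzero. Hence, for small $\epsilon>0$, the polynomial $\pi_{Q_\epsilon}$ has $k$ distinct roots. Each of them satisfies
$$|\tau-i|\ge c\,\epsilon^{1/k} \tag{5.4}$$
with a constant $c>0$. This proves (b).

Let $X_\epsilon\in S_M(Q_\epsilon)$ have rank two, so that $X_\epsilon\to\bar X_1$. Among rank-two matrices near $\bar X_1$, the orthogonal projector onto the range is a Lipschitz function of the matrix. Thus the characteristic polynomial of $C_{Q_\epsilon}$ on $\operatorname{range}X_\epsilon$ differs from $t^2+1$ by $O(\|X_\epsilon-\bar X_1\|+\epsilon)$. This polynomial is $(t-\tau)(t-\bar\tau)$ for a root $\tau$ of $\pi_{Q_\epsilon}$. Evaluating it at $t=i$ and using (5.4), we obtain, for small $\epsilon$,
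$$\operatorname{dist}(X_\epsilon,S_M(I))=\|X_\epsilon-\bar X_1\|\ge c'\epsilon^{1/k}$$
with $c'>0$. This proves (c). ∎

Taking $j=1$ shows that every integer $k\ge2$ occurs as a multiplicity. Taking $j=\lfloor k/2\rfloor$ gives a multiplicity of order $2^{r/2}/\sqrt r$. The case $r=4$ shows that the threshold in Theorem 4.1 is also exact for a real semidefinite cone. We have not determined whether branching is compatible with local lower semicontinuity when $r=3$.

## References

1. R. Balaji, T. Parthasarathy, D. Sampangi Raman, and V. Vetrivel, On the Lipschitz continuity of the solution map in semidefinite linear complementarity problems, *Math. Oper. Res.* **30** (2005) 462–471.
2. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
3. F. H. Clarke, On the inverse function theorem, *Pacific J. Math.* **64** (1976) 97–102.
4. A. L. Dontchev and R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, *SIAM J. Optim.* **6** (1996) 1087–1105.
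5. J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.
6. I. Gohberg, P. Lancaster, and L. Rodman, *Invariant Subspaces of Matrices with Applications*, Wiley, 1986.
7. M. S. Gowda and Y. Song, On semidefinite linear complementarity problems, *Math. Program.* **88** (2000) 575–587.
8. J. H. Lee and T.-S. Pham, Openness, Hölder metric regularity and Hölder continuity properties of semialgebraic set-valued maps, arXiv:2004.02188.
9. J. Ma and D. Sun, The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194, version of August 2026.
10. A. M. Ostrowski, *Solution of Equations and Systems of Equations*, 2nd ed., Academic Press, 1966.
11. H. T. Phung, On continuity properties of the solution map in linear complementarity problems, *Vietnam J. Math.* **30** (2002) 251–258.
12. S. Rickman, *Quasiregular Mappings*, Springer, 1993.
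13. J. Väisälä, Discrete open mappings on manifolds, *Ann. Acad. Sci. Fenn. Ser. A I* **392** (1966) 1–10.
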